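# On the range of validity of Gardner's formula for half spaces with negative margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shcherbina and Tirozzi proved Gardner's formula for the volume cut from the sphere of radius $\sqrt N$ in $\mathbb R^N$ by $\alpha N$ half spaces with random $\pm1$ normals and margin $k\ge0$. We study $k<0$, for normals with i.i.d. bounded components of mean zero and variance one. The formula holds for all such laws below the density $\alpha_0(k)$ at which the Lagrange multiplier of the spherical constraint changes sign. At every larger density it fails for some biased Bernoulli law. When $|k|$ exceeds a large multiple of the bound on the components, we find the corrected formula at every density. For $\pm1$ components and sufficiently negative $k$, Gardner's formula holds exactly up to a density $\alpha_1(k)$, with $\alpha_1/\alpha_0\to c_*\approx4.06$ as $k\to-\infty$. At this density a single coordinate of a typical point jumps to order $\sqrt N$.

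**Résumé.** Pour une marge négative, nous déterminons la densité au-dessous de laquelle la formule de Gardner vaut pour toute loi bornée centrée réduite, et au-dessus de laquelle elle est fausse pour une loi de Bernoulli biaisée. Pour une marge assez négative, nous obtenons la formule corrigée à toute densité.

## 1. Introduction

Let $\xi^1,\dots,\xi^p\in\mathbb R^N$ be vectors (patterns) with i.i.d. components, and let $\Xi$ be the matrix with these rows. We call the law of the components *admissible* if it has mean $0$, variance $1$ and bounded support. Write a point of the sphere of radius $\sqrt N$ as $J=\sqrt N x$, and let $\omega$ be the uniform probability on the unit sphere. We study
$$\Theta_N(k)=\omega\{x:\ \xi^\mu\cdot x\ge k\text{ for all }\mu\},\qquad f_N=N^{-1}\log\Theta_N(k),$$
as $N\to\infty$ and $p/N\to\alpha>0$. In neural network theory, $\Theta_N(k)$ is the fraction of couplings that store the patterns with margin $k$. Random quantities converge in probability, and "w.h.p." means with probability tending to one.

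Let $u$ be a standard Gaussian variable, $\phi$ its density, and $H(t)=\mathbf P(u\ge t)$. Put $\psi=-\log H$ and $A=\psi'=\phi/H$. For a square integrable random variable $K$ independent of $u$, and $0\le q<1$, define
$$t=\frac{K+\sqrt q\,u}{\sqrt{1-q}},\qquad \Sigma(q)=\frac{q}{2(1-q)}+\frac12\log(1-q),$$
$$\mathcal G(K,q)=\Sigma(q)-\alpha\mathbf E\psi(t),\qquad G(K)=\inf_q\mathcal G(K,q).\tag{1}$$
Gardner's formula [11] is the statement $f_N\to G(k)$. Its right side is finite exactly when $\alpha<\alpha_c(k)=1/\mathbf E(k+u)_+^2$.

Shcherbina and Tirozzi [20,21] proved the formula for $\pm1$ patterns and $k\ge0$; see also [24]. They replace the sphere by a term $\frac z2(J,J)$ in a Hamiltonian on $\mathbb R^N$, and their proof rests on the convexity of that Hamiltonian. In terms of a minimizer $q$ of $\mathcal G(k,\cdot)$, the value of $z$ that selects the right radius is
$$z=\frac{d}{dr}\Big[\log r+\mathcal G(k/r,q)\Big]_{r=1}=1+\frac{k\,\alpha\,\mathbf EA(t)}{\sqrt{1-q}}.\tag{2}$$
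It is positive for $k\ge0$. For $k<0$, let $\alpha_0(k)$ be the supremum of those $\alpha<\alpha_c(k)$ for which some minimizer has $z\ge0$. Put
$$B=\max_{0<r\le1}\{\log r+G(k/r)\}.$$
Our first result shows that the formula stops being valid for all laws exactly where convexity is lost.

**THEOREM 1.1.** *Let $k<0$. Then $0<\alpha_0(k)<\alpha_c(k)$, and $f_N\le B+o(1)$ w.h.p. for every admissible law and every $\alpha$. Moreover:*

(i) *If $\alpha<\alpha_0(k)$, then $B=G(k)$ and $f_N\to G(k)$ for every admissible law.*

(ii) *If $\alpha>\alpha_0(k)$, then $B>G(k)$. For every $\gamma>0$ and all sufficiently small $\varepsilon>0$, the admissible law on $\{-\varepsilon,1/\varepsilon\}$ gives $f_N\ge B-\gamma$ w.h.p.*

The extra volume comes from points with a few very large coordinates. For $a\in\mathbb R^d$ with $|a|<1$, and independent $\xi_i$ with the law of the components, set
$$S_a=\sum_i a_i\xi_i,\qquad r_a=\sqrt{1-|a|^2},\qquad \mathcal P(a)=\log r_a+G\Big(\frac{k-S_a}{r_a}\Big).$$
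Let $F=\sup_{d,a}\mathcal P(a)$. Gardner's value is $\mathcal P(0)$.

**THEOREM 1.2.** *There is an absolute constant $C_1$ with the following property. If an admissible law is supported in $[-b,b]$ and $k\le-C_1b$, then $F$ is finite and $f_N\to F$ for every $\alpha>0$.*

For the patterns of [20] we can solve this variational problem. Define
$$h(y)=e^{-y^2/2}\cosh y,\qquad c_*=\min_{y>0}\frac{y^2}{2(1-h(y))}\approx4.06 .$$

**THEOREM 1.3.** *Let the components be uniform on $\{-1,1\}$. There is $k_0$ such that the following holds for $k\le-k_0$.*

(i) *For every $\alpha>0$,*
$$f_N\to F=\max_{0\le m<1}\Big\{\frac12\log(1-m^2)+G\Big(\frac{k-m\xi_1}{\sqrt{1-m^2}}\Big)\Big\}.\tag{3}$$

(ii) *Let $\mathcal M$ be the set of maximizers in (3), and let $x$ be uniform in the intersection. The distance from $\max_j|x_j|$ to $\mathcal M$ tends to $0$, and so does the second largest $|x_j|$.*

(iii) *There is $\alpha_1(k)$ such that Gardner's formula holds if and only if $\alpha\le\alpha_1(k)$. For $\alpha<\alpha_1$ we have $\mathcal M=\{0\}$. For $\alpha>\alpha_1$ we have $0\notin\mathcal M$, and $\liminf_{\alpha\downarrow\alpha_1}\min\mathcal M>0$.*

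(iv) *As $k\to-\infty$, $\alpha_0(k)\sim1/(|k|\phi(k))$ and $\alpha_1(k)/\alpha_0(k)\to c_*$.*

Since $\alpha_c(k)\sim|k|^3/(2\phi(k))$, the formula fails at a fraction of order $k^{-4}$ of Gardner's capacity. For Gaussian patterns it remains true up to densities of order at least $k^2\alpha_1(k)$ (Section 3.7), so this transition has no Gaussian counterpart.

We remark that a finite limit of $f_N$ is also the limit of the mean truncated logarithm used in [20], once the truncation level is large. We do not compute $C_1$ and $k_0$, and Theorem 1.1 does not decide the case $\alpha=\alpha_0(k)$.

## 2. Method and results

Negative margins have been studied mainly for Gaussian patterns. In that case replica symmetry breaking is predicted [10], and the capacity can be strictly smaller than $\alpha_c$ [23,14]. Variational formulas of Parisi type for bounded potentials were recently obtained in [16,6]. For smooth concave potentials with quadratic confinement, the max–min formula analogous to $B$ is proved in [5].

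That localized vectors can destroy universality is known for spherical spin glasses with heavy tails [19]. Chen and Sen [7] showed it for the $\ell_2\to\ell_1$ norm of a $\pm1$ matrix, by comparing a localized lower bound with a Gaussian upper bound. This is the closest earlier example that we know. Here the constraints are hard, and we obtain the threshold at which universality ends and, for large $|k|$, the exact limit beyond it.

We prove an upper and a lower bound separately. For the upper bound we fix the largest coordinates of $x$ and replace the remaining columns of $\Xi$ by Gaussian ones. We then apply the replica symmetric upper bound for Gaussian patterns, which is known in greater generality [4,5]. We include a short proof of the version with random margins, using Mourrat's contact point argument [15] and the first Ghirlanda–Guerra identities [12].

Let $\mathcal A$ be the set of sequences with $|a_1|\ge|a_2|\ge\cdots$ and $\sum a_i^2\le1$. It is compact in the product topology. We extend $\mathcal P$ to $\mathcal A$ by the same formula, with $\mathcal P=-\infty$ when $|a|=1$. Let $a(x)\in\mathcal A$ list the coordinates of $x$ by decreasing absolute value, followed by zeros.

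**PROPOSITION 2.1.** *Let the law be admissible, $k\in\mathbb R$ and $\alpha>0$. If $\mathcal C\subset\mathcal A$ is closed and $\mathcal P<y$ on $\mathcal C$, then for some $\eta>0$, w.h.p.*
$$\omega\{x:\ \Xi x\ge k,\ a(x)\in\mathcal C\}\le e^{N(y-\eta)}.$$
*For standard Gaussian patterns, $f_N\le\mathcal G(k,q)+o(1)$ w.h.p. for every $q$.*

Inequalities between vectors are meant coordinatewise.

For the lower bound we compute a second moment conditionally on an approximate center of the intersection. This method is due to Bolthausen [2] and was applied to the Ising perceptron in [8,3]. A one-dimensional inequality (Lemma 3.3) makes it work throughout the convex region, and also whenever $|G(K)|$ is small.

**PROPOSITION 2.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let the law be admissible or standard Gaussian. Let $K$ be bounded with $G(K)>-\infty$, and let $K_\mu$ be i.i.d. copies of $K$, independent of $\Xi$. Assume one of the conditions*

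(a) *$\alpha\mathbf EA'(t)\le1$ at some minimizer in (1);*

(b) *$G(K)\ge-\varepsilon_0$.*

*Then for every $\delta>0$, w.h.p.*
$$\omega\{x:\ \xi^\mu\cdot x\ge K_\mu-\delta\text{ for all }\mu\}\ge e^{NG(K)-o(N)}.$$

Theorem 1.2 covers all densities because the optimization over $a$ enforces (b). If the remaining coordinates lost more than $\varepsilon_0$ of entropy, one more large coordinate would increase the volume.

## 3. Proofs

### 3.1. The Gardner functional

We use the relations $A'=A(A-t)\in(0,1)$ and $A''>0$ [18]. The function $D=\psi-A^2/2$ is nonnegative, since $D(-\infty)=0$ and $D'=A(1-A')$. Write $\tau=q/(1-q)$. Gaussian integration by parts gives
$$\partial_q\mathcal G=\frac{\tau-\alpha\mathbf EA(t)^2}{2(1-q)}.\tag{4}$$
From $\psi(t)=t_+^2/2+\log(1+t_+)+O(1)$ we get
$$\mathcal G=\frac{1-\alpha\mathbf E(K+u)_+^2}{2(1-q)}+\frac12\log(1-q)-\alpha\mathbf E\log(1+t_+)+O(1).$$
Hence $G(K)=-\infty$ unless $\alpha\mathbf E(K+u)_+^2<1$. On this open set of pairs $(\alpha,K)\in(0,\infty)\times L^2$, we have $\mathcal G\to+\infty$ as $q\to1$, locally uniformly. So on this set the infimum is attained, $G$ is continuous, and limits of minimizers are minimizers. In particular $\mathcal P\le F$ on all of $\mathcal A$.

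By (4), minimizers are positive and satisfy
$$\tau=\alpha\mathbf EA(t)^2,\qquad G(K)=\tfrac12\log(1-q)-\alpha\mathbf ED(t).\tag{5}$$

Now let $K=k$ be constant, and put $\lambda=-\partial_k\mathcal G=\alpha\mathbf EA(t)/\sqrt{1-q}$. The function $G(k)$ is concave, and each of its one-sided derivatives equals $-\lambda$ at some minimizer. By (4), both $\mathbf E\psi(t)$ and $\lambda/\alpha$ increase strictly with $q$. The first fact implies that minimizers at densities $\alpha<\alpha'$ satisfy $q\le q'$. The second then gives
$$\lambda/\alpha\le\lambda'/\alpha'.\tag{6}$$
For $k<0$ it follows that $\alpha_0>0$, that all minimizers have $z>0$ when $\alpha<\alpha_0$, and that all have $z<0$ when $\alpha_0<\alpha<\alpha_c$. Integration in $k$ shows that, for $k'<k$,
$$G(k')-G(k)\ \text{ is nondecreasing in }\alpha<\alpha_c(k).\tag{7}$$
Finally, inserting $A^2=A'+tA$ into (5) and integrating by parts gives
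$$z=\frac{1-\alpha\mathbf EA'(t)}{1-q}.\tag{8}$$
So for a constant margin, condition (a) says that $z\ge0$.

### 3.2. The upper bound

Let $U$ be bounded and smooth with bounded derivatives. Let $K_\mu$ be i.i.d. copies of $K$, independent of $\Xi$. For a nonzero measure $\nu\le\omega$, put
$$Z_\nu=\int\exp\sum_\mu U(\xi^\mu\cdot x-K_\mu)\,d\nu(x).$$
By the bounded differences inequality,
$$\mathbf P\big(|\log Z_\nu-\mathbf E\log Z_\nu|>\eta N\big)\le2e^{-c\eta^2N}.\tag{9}$$

**LEMMA 3.1.** *If $\nu$ is supported in $\{|x|_\infty\le\epsilon\}$, then replacing admissible patterns by Gaussian ones changes $N^{-1}\mathbf E\log Z_\nu$ by at most $C\epsilon$. The constant $C$ depends only on $U$, $\alpha$ and the law.*

*Proof.* Use Lindeberg's replacement, one row after another. The third derivative of $\log Z_\nu$ in $\xi^\mu_j$ is bounded by $C\langle|x_j|^3\rangle$, where $\langle\cdot\rangle$ is the Gibbs average. Since $U$ is bounded, this is at most $C'\langle|x_j|^3\rangle_\mu$, where $\langle\cdot\rangle_\mu$ omits row $\mu$. The last quantity does not depend on that row, and its sum over $j$ is at most $C'\epsilon$. ∎

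**LEMMA 3.2.** *For Gaussian patterns, $0\le q<1$, and a further independent standard Gaussian $w$,*
$$\limsup N^{-1}\mathbf E\log Z_\omega\le\Sigma(q)+\alpha\mathbf E\log\mathbf E_we^{U(\sqrt q\,u+\sqrt{1-q}\,w-K)}=:\mathcal G_U(K,q).$$

*Proof.* Take independent standard Gaussians $u_\mu$, $w_\mu$ and $g\in\mathbb R^N$. Set $X=g\cdot x/\sqrt N$ and
$$Y_\mu=\sqrt\theta\,\xi^\mu\cdot x+\sqrt{1-\theta}\,\big(\sqrt q\,u_\mu+\sqrt{1-q}\,w_\mu\big)-K_\mu,$$
$$f(\theta,y)=N^{-1}\mathbf E\log\mathbf E_w\int e^{\sum_\mu U(Y_\mu)+NyX}d\omega(x).$$
For replicas of $(x,w)$, let $R_{ij}=x^i\cdot x^j$ and $Q_{ij}=N^{-1}\sum_\mu U'(Y^i_\mu)U'(Y^j_\mu)$. Integration by parts gives
$$\partial_\theta f=-\tfrac12\mathbf E\langle(R_{12}-q)Q_{12}\rangle,\qquad \partial_yf=\mathbf E\langle X\rangle=y(1-\mathbf E\langle R_{12}\rangle).$$

Fix $\eta\in(0,1)$ and let
$$\bar f(\theta)=\max_{y\ge0}\{f(\theta,y)+\eta y-(1-q)y^2/2\}.$$
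A maximizer satisfies $y(\mathbf E\langle R_{12}\rangle-q)=\eta$. Hence $\mathbf E\langle R_{12}\rangle>q$ and $y\ge\eta$. Also $y\le2/(1-q)$, because $|\partial_yf|\le1$. Maximality gives
$$f(\theta,y+s)\le f(\theta,y)+s\,\partial_yf(\theta,y)+s^2/2\qquad(|s|\le\eta).\tag{10}$$

By (10), $N\mathbf E\langle(X-\langle X\rangle)^2\rangle=\partial_y^2f\le1$. Before averaging, the free energy is convex in $y$ with derivative $\langle X\rangle$. Its variance is $O(1/N)$, by the Efron–Stein and Gaussian Poincaré inequalities. Comparing $\langle X\rangle$ with the difference quotients of step $N^{-1/4}$ and using (10), we get $\mathbf E|\langle X\rangle-\mathbf E\langle X\rangle|=O(N^{-1/4})$. Thus $X$ concentrates at every maximizer, uniformly in $\theta$.

Let $T$ be a bounded function of $n$ replicas that does not involve $g$. Integration by parts in $\mathbf E\langle X^1T\rangle$ now yields
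$$n\mathbf E\langle TR_{1,n+1}\rangle=\mathbf E\langle T\rangle\mathbf E\langle R_{12}\rangle+\sum_{l=2}^n\mathbf E\langle TR_{1l}\rangle+o(1).$$
Use this with $(n,T)=(2,Q_{12})$ and $(3,Q_{23})$. We find
$$\mathbf E\langle Q_{12}(R_{12}-2R_{13}+R_{34})\rangle=\tfrac13\big(\mathbf E\langle Q_{12}R_{12}\rangle-\mathbf E\langle Q_{12}\rangle\mathbf E\langle R_{12}\rangle\big)+o(1).$$
The left side is $N^{-1}$ times the expected sum of the squared Gibbs covariances of $U'(Y_\mu)$ and $x_j$, so it is nonnegative. Since $\mathbf E\langle Q_{12}\rangle\ge0$ and $\mathbf E\langle R_{12}\rangle>q$, we conclude that $\partial_\theta f\le o(1)$ at every maximizer.

By the envelope theorem, $f(1,0)\le\bar f(1)\le\bar f(0)+o(1)$. At $\theta=0$ the integral factorizes, and its spherical part tends to $\max_{|s|<1}\{ys+\frac12\log(1-s^2)\}$. Maximizing over $y$ and letting $\eta\to0$ produces
$$\max_{|s|<1}\Big\{\frac{s^2}{2(1-q)}+\frac12\log(1-s^2)\Big\}=\Sigma(q).\qquad∎$$

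*Proof of Proposition 2.1.* Let $U$ decrease to $\log\mathbf 1_{[0,\infty)}$ through nonpositive functions, each vanishing on some interval $[-\delta,\infty)$. Then $\mathcal G_U\downarrow\mathcal G$. With (9) and Lemma 3.2, this proves the Gaussian assertion.

For the first assertion, by compactness it suffices to treat a neighborhood of each $a\in\mathcal C$. Suppose $|a|<1$ and put $K=(k-S_a)/r_a$. Choose $q$ and then $U$ so that $\log r_a+\mathcal G_U(K,q)<y$. Let $r_d$ and $K^{(d)}$ correspond to $(a_1,\dots,a_d)$. Choose $d$ so large that
$$\log r_d+\mathcal G_U(K^{(d)},q)+\frac{2C}{r_a\sqrt d}<y,\tag{11}$$
with $C$ from Lemma 3.1.

Suppose that the first $d$ terms of $a(x)$ are within $\epsilon$ of those of $a$. Let $I$ be the ordered list of their positions; there are at most $N^d$ such lists. Write $x=(x_I,\rho x')$ with $|x'|=1$. Under $\omega$, the vector $x'$ is uniform and independent of $x_I$, and $x_I$ has density $e^{o(N)}\rho^{N-d-2}$.

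For small $\epsilon$, the radius $\rho$ is close to $r_d$ and $|x'|_\infty\le2/(r_a\sqrt d)$. Since the components are bounded, $\Xi x\ge k$ implies $\xi^\mu_{I^c}\cdot x'\ge K^{(d)}_\mu-\delta$, where $K_\mu^{(d)}$ is formed from the columns in $I$. The measure of such $x'$ is at most $Z_\nu$, where $\nu$ is the uniform measure restricted to $|x'|_\infty\le2/(r_a\sqrt d)$. Lemmas 3.1 and 3.2, together with (11), (9) and a union bound over $I$, give the claim.

If $|a|=1$, the factor $\rho^{N-d-2}$ alone suffices for large $d$ and small $\epsilon$. ∎

### 3.3. A Gaussian inequality

For $t\in\mathbb R$ and $A=A(t)$, let
$$\rho_t(y)=H(t)^{-1}e^{-Ay-A^2/2}\,\mathbf 1(y\ge t-A).$$
This is the density, relative to the standard Gaussian measure, of $u-A$ conditioned on $u\ge t$. That law has mean $0$ and variance $1-A'(t)$. Put $\chi(t)=\mathbf E\rho_t(u)^2-1$, and put $M_t(s)=\mathbf E\rho_t(u)\rho_t(u')$ for standard Gaussians with correlation $s$.

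**LEMMA 3.3.** *For all $t$ and $|s|<1$,*
$$M_t(s)\le(1-s^2)^{-A'(t)/2},\qquad M_t(s)\le1+s^2\chi(t).$$
*Moreover, $A'(t)^2/2\le\chi(t)\le C_0\psi(t)$ with an absolute constant $C_0$.*

*Proof.* Put $\sigma=\sqrt{1-s^2}$ and $\Lambda(y)=\sup_w\{yw-\psi(w)\}-y^2/2$. For any $c$, set $w=(t-A-c)/\sigma+\sigma A$. Completing the square gives
$$\log\mathbf E\rho_t(c+\sigma u)=\Big[\sigma Aw-\psi(w)-\frac{\sigma^2A^2}2\Big]-\Big[At-\psi(t)-\frac{A^2}2\Big]\le\Lambda(\sigma A)-\Lambda(A).$$
If $y=A(w)\le A(t)$, then $\Lambda'(y)=w-y=-A'(w)/y\ge-A'(t)/y$. So the right side is at most $-A'(t)\log\sigma$. Conditioning on one of the two Gaussians proves the first bound.

The normalized Hermite coefficients of $\rho_t$ of orders $0,1,2$ are $1$, $0$ and $-A'(t)/\sqrt2$. This gives the second bound and $\chi\ge A'^2/2$.

Finally, a direct computation gives
$$1+\chi(t)=\frac{e^{A^2}H(t+A)}{H(t)^2}.$$
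By convexity of $\psi$ this is at most $1/H(t)$, so $\chi\le2\psi$ for $t\le0$. For $t\ge0$, the bound $H(x)\le\phi(x)/x$ shows that it is at most $\sqrt{2\pi}\,Ae^{(A-t)^2/2}=O(1+t)$. ∎

By (5), condition (b) implies $1+\tau\le e^{2\varepsilon_0}$ and $\alpha\mathbf E\psi(t)\le\varepsilon_0+\tau/2$. We fix $\varepsilon_0$ so small that (b) implies
$$\alpha\mathbf E\chi(t)\le1/2.\tag{12}$$
Each of (a) and (12) implies $\alpha\mathbf EA'(t)^2\le1$.

### 3.4. Proof of Proposition 2.2

Fix a minimizer $q$ satisfying (a) or (12), and write $\mathbf K=(K_\mu)$. In Steps 1 and 2 the patterns are Gaussian.

*Step 1: the center.* Put $W=\Xi/\sqrt N$, $m^0=\sqrt\tau\,(1,\dots,1)$ and $n^{-1}=0$. Define
$$t^j=\frac{\mathbf K}{\sqrt{1-q}}-Wm^j+n^{j-1},\qquad n^j=A(t^j),\qquad m^{j+1}=W^Tn^j+\frac1N\sum_\mu A'(t^j_\mu)\,m^j .$$
We apply state evolution [1, Theorem 2 and Lemma 1], which requires only Lipschitz nonlinearities and moment bounds. In view of (5), it gives the following for each fixed $j\ge1$:

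- $|m^j|^2/N\to\tau$;
- the empirical law of $t^j$ tends to the law of $t$, together with its second moment;
- $n^{j-1}\cdot n^j/N\to c_{j+1}$, where $c_1=0$ and $c_{j+1}=\Psi(c_j)$.

Here $\Psi(c)=\alpha\mathbf EA(t)A(t')$, where $t,t'$ share the same $K$ and their Gaussian parts have covariance $c$.

The function $\Psi$ is increasing and strictly convex, with $\Psi(\tau)=\tau$ and $\Psi'(\tau)=\alpha\mathbf EA'(t)^2\le1$. Hence $c_j\uparrow\tau$. Given $\eta>0$, fix $j$ such that $|n^j-n^{j-1}|\le\eta\sqrt N$ w.h.p.

Let $V=\operatorname{span}(m^0,\dots,m^j)$, and let $\Pi$ be the projection onto $\operatorname{span}(n^0,\dots,n^{j-1})$. Condition on $\mathbf K$, on $Wm^i$ for $i\le j$, and on $W^Tn^i$ for $i<j$. These are successive linear observations of $W$, and $W^Tn^i\in V$ for $i<j$. So on $V^\perp$ we may write $\Xi=(1-\Pi)\widetilde\Xi$, with $\widetilde\Xi$ a fresh standard Gaussian matrix.

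For a unit vector $v\perp V$, put $y=\widetilde\Xi v$. Call $v$ *good* if
$$y\ge t^j-n^j,\qquad|n^j\cdot y|\le N^{3/4},\qquad|\Pi y|\le N^{1/4}.$$
For good $v$, the point $x=\sqrt q\,m^j/|m^j|+\sqrt{1-q}\,v$ satisfies
$$|(\mathbf K-\Xi x)_+|\le2\eta\sqrt N,\tag{13}$$
because $(\Xi x-\mathbf K)/\sqrt{1-q}=y-t^j+n^{j-1}$ up to a vector of norm $o(\sqrt N)$.

*Step 2: the second moment.* Let $T$ be the average over the unit sphere of $V^\perp$ of
$$\mathbf 1(v\text{ is good})\prod_\mu\rho_{t^j_\mu}(y_\mu).$$
Under the product density, the $y_\mu$ are independent and centered, with variance at most one. By Chebyshev's inequality, the conditional mean of $T$ is $1-o(1)$.

By Lemma 3.3 and either (a) or (12),
$$\prod_\mu M_{t^j_\mu}(s)\le\min\big\{(1-s^2)^{-N(1+o(1))/2},\ e^{CN}\big\}.$$
Let $N'=\dim V^\perp$. A weighted geometric mean of these two bounds is at most $e^{o(N)}(1-s^2)^{-(N'-3)/2}$. The scalar product of two independent uniform unit vectors of $V^\perp$ has density $e^{o(N)}(1-s^2)^{(N'-3)/2}$. So the conditional second moment of $T$ is $e^{o(N)}$. By the Paley–Zygmund inequality, $T\ge1/2$ with probability at least $e^{-o(N)}$.

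For good $v$, the product density is at most $\exp(\sum_\mu D(t^j_\mu)+N^{3/4})$. Thus, with probability at least $e^{-o(N)}$, the good vectors have measure at least $e^{-N\alpha\mathbf ED(t)-o(N)}$.

Now let the $V$-component of $x$ range over a ball of radius $1/N$. This contributes the factor $(1-q)^{N/2}e^{-o(N)}$. It preserves (13) with $3\eta$ in place of $2\eta$, since $\|\Xi\|\le C\sqrt N$ outside an event of probability $e^{-N}$. By (5), the resulting subset of the sphere has measure at least $e^{NG(K)-o(N)}$.

Let $U$ be as in Section 3.2, nondecreasing and zero on $[0,\infty)$. We have shown that $N^{-1}\log Z_\omega\ge G(K)-C_U\eta-o(1)$ with probability at least $e^{-o(N)}$. Since $\eta$ is arbitrary, (9) gives $Z_\omega\ge e^{NG(K)-o(N)}$ w.h.p.

*Step 3: general patterns.* Let $\nu$ be the restriction of $\omega$ to $\{|x|_\infty\le N^{-1/4}\}$. For Gaussian patterns, the averaged Gibbs measure is $\omega$ by rotation invariance, so $Z_\nu/Z_\omega\to1$. By Lemma 3.1 and (9), the bound $Z_\nu\ge e^{NG(K)-o(N)}$ therefore holds w.h.p. for admissible patterns too.

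Fix small $\delta,\epsilon>0$, and choose $U=-L$ on $(-\infty,-\delta]$ with $L\epsilon>|G(K)|+1$. The points violating more than $\epsilon N$ of the inequalities $\xi^\mu\cdot x\ge K_\mu-\delta$ then have Gibbs mass $o(1)$. Since $U$ is nondecreasing, Chebyshev's association inequality gives
$$\mathbf E\langle(K_\mu-\xi^\mu\cdot x)_+^4\rangle\le\mathbf E\langle(K_\mu-\xi^\mu\cdot x)_+^4\rangle_\mu\le C,$$
with $C$ independent of $L$. So, with probability at least $1-C\sqrt\epsilon$, the sum of these fourth powers is at most $N/\sqrt\epsilon$ on half of the Gibbs mass.

Now put $\eta=\epsilon^{1/8}$. By the Cauchy–Schwarz inequality and $U\le0$, the set
$$\mathcal S=\{x:\ |(\mathbf K-\delta-\Xi x)_+|\le\eta\sqrt N\}$$
satisfies $\omega(\mathcal S)\ge e^{NG(K)-o(N)}$ with probability at least $1-C\sqrt\epsilon-o(1)$.

*Step 4: exact constraints.* W.h.p. all rows have norm at most $2\sqrt N$ and, for some $c>0$ depending only on $\alpha$ and the law,
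$$|\Xi^T\zeta|\ge c\sqrt N\,|\zeta|\quad\text{whenever}\quad|\zeta|_1\le c\sqrt N\,|\zeta|.\tag{14}$$
This is the standard estimate for compressible vectors [17]. Indeed, for a fixed $\zeta$ such a bound fails with exponentially small probability. It extends to the vectors in (14) by a net of sparse vectors and $\|\Xi\|\le C\sqrt N$.

Let $\eta\le c\delta$, take $x\in\mathcal S$, and put $e=(\mathbf K-\delta-\Xi x)_+$. We claim that there is $w$ with $|w|\le\eta/c$ and $\Xi w\ge e-\delta$. Otherwise, separation of convex sets gives $\zeta\ge0$ with
$$\zeta\cdot e-\delta|\zeta|_1>(\eta/c)\,|\Xi^T\zeta|.$$
Then $|\zeta|_1\le c\sqrt N|\zeta|$. By (14) the right side is at least $\eta\sqrt N|\zeta|\ge\zeta\cdot e$, a contradiction.

Next we shift a Gaussian measure, as in the proof of the dual Sudakov inequality [13]. Let $Y$ be centered Gaussian with covariance $\eta I/N$, and let
$$\mathcal L=\{y:\ |\Xi y|_\infty\le\delta,\ |y|_\infty\le\delta/\sqrt N\}.$$
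Šidák's inequality [22] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With the symmetry of $\mathcal L$, it gives
$$\mathbf P(Y\in w+\mathcal L)\ge e^{-N|w|^2/(2\eta)}\,\mathbf P(Y\in\mathcal L)\ge e^{-N\eta/(2c^2)}\Big(1-2H\big(\tfrac{\delta}{2\sqrt\eta}\big)\Big)^{p+N}.$$
This is at least $e^{-\gamma N}$, where $\gamma\to0$ as $\epsilon\to0$ for fixed $\delta$.

On this event $\Xi(x+Y)\ge\mathbf K-3\delta$, and $|x+Y|$ is within $2\delta$ of $1$. So $x'=(x+Y)/|x+Y|$ satisfies $\Xi x'\ge\mathbf K-C\delta$, with $C$ depending only on the bound on $K$. If $x$ is uniform on the sphere, so is $x'$. Therefore
$$\omega\{\Xi x'\ge\mathbf K-C\delta\}\ge e^{-\gamma N}\omega(\mathcal S).$$
Let $\epsilon\to0$. Since $\delta$ is arbitrary, the proposition follows. ∎

We shall apply the proposition to slices of the sphere. Let the law be admissible, $a\in\mathbb R^d$, and $K_\mu=(k-\sum_{i\le d}a_i\xi_i^\mu)/r_a$. Restricting $(x_1,\dots,x_d)$ to within $1/N$ of $a$ gives, for every fixed $\delta>0$,
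$$\Theta_N(k)\ge r_a^N\,e^{-o(N)}\,\omega\{x':\ \xi^\mu_{>d}\cdot x'\ge K_\mu+\delta\text{ for all }\mu\}.\tag{15}$$

### 3.5. Proof of Theorem 1.1

Put $\Phi(r)=\log r+G(k/r)$. This function is upper semicontinuous, finite for small $r$, and at most $\log r$. So it attains its maximum $B$ at some $r_*\in(0,1]$. Its left derivative there is nonnegative. By Section 3.1, condition (a) holds for the margin $k/r_*$.

Since $\psi$ is convex and $\mathbf ES_a=0$, Jensen's inequality gives $\mathcal P(a)\le\Phi(r_a)\le B$. Proposition 2.1 yields $f_N\le B+o(1)$ w.h.p.

(ii) If $\alpha>\alpha_0$, then either $G(k)=-\infty$ or (a) fails for the margin $k$. So $r=1$ is not a maximizer, and $B>G(k)$.

Fix $r<r_*$, and take $\varepsilon$ so small that $(k+\varepsilon)/r<k/r_*$. For the law on $\{-\varepsilon,1/\varepsilon\}$ and $a=\sqrt{1-r^2}\in\mathbb R^1$, every $K_\mu$ in (15) is at most $(k+\varepsilon)/r$. Proposition 2.2 with the constant margin $k/r_*$ gives
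$$f_N\ge\log r+G(k/r_*)-o(1)\quad\text{w.h.p.}$$
For $r$ close to $r_*$, this exceeds $B-\gamma$.

(i) Let $\alpha<\alpha_0$, and let $q$ be a minimizer for the margin $k$, so that $z>0$. We prove $B=G(k)$ by using Gaussian patterns as an auxiliary model.

Take $k'<k$ and consider the convex set $\mathcal K=\{x\in\mathbb R^N:\Xi x\ge k'\}$, which contains the origin. Let $E_r=\mathcal K\cap\{(1-1/N)r\le|x|\le r\}$, and measure volumes relative to the unit ball. By Proposition 2.2, w.h.p. the volumes of $E_1$ and $E_{r_*}$ are at least $e^{NG(k)-o(N)}$ and $e^{NB-o(N)}$ respectively.

For small $s>0$, the set $(1-s)E_1+sE_{r_*}$ lies in $\mathcal K\cap\{1-3s\le|x|\le1\}$. We bound its volume from below by the Brunn–Minkowski inequality. To bound it from above, we cut it into thin shells. The part of $\mathcal K$ between radii $r<r'$ has volume at most $r'^N\Theta_N(k'/r)$, to which the Gaussian part of Proposition 2.1 applies. Refining the shells and letting $k'\uparrow k$, we obtain
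$$(1-s)G(k)+sB\le\max_{1-3s\le r\le1}\{\log r+\mathcal G(k/r,q)\}.$$
Since $z>0$, (2) shows that the right side equals $G(k)$ for small $s$. Thus $B=G(k)$.

For $k''>k$ close to $k$, the minimizers still have $z>0$. Proposition 2.2 with $K=k''$ gives $f_N\ge G(k'')-o(1)$ w.h.p. for every admissible law. Letting $k''\downarrow k$ proves (i).

Finally, as $\alpha\uparrow\alpha_c(k)$ we have $G(k)\to-\infty$, while $B\ge\Phi(1/2)$ stays bounded. So (i) forces $\alpha_0<\alpha_c$. ∎

### 3.6. Proof of Theorem 1.2

Write $g(a,k)=G((k-S_a)/r_a)\le0$, and note that $b\ge1$.

**LEMMA 3.4.** *For $k\le0$ and $a\in\mathbb R^d$ with $|a|<1$, we have $g(a,k-10b)\ge\frac12g(a,k)$.*

*Proof.* Fix $q$ and write $t=(k-W)/\sigma$, with $\sigma=r_a\sqrt{1-q}\le1$ and $W=S_a-r_a\sqrt q\,u$. Put $T(y)=\mathbf P(W\le y)$, $w(y)=A(y/\sigma)/\sigma$ and $\Delta=b+4\le5b$. Then
$$L(k):=\mathbf E\psi(t)=\int w(y)\,T(k-y)\,dy.$$

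For $y\le-\Delta$, the formula $A=\phi/H$ gives $w(y)\le e^{-\Delta^2/2}w(y+\Delta)$.

For $y\le0$, we claim that $T(y-\Delta)\le T(y)/5$. View $W$ as the endpoint of a Brownian motion followed by the steps $a_i\xi_i$. Stop this process when it first enters $(-\infty,y-1]$. If it stops, it lies in $[y-1-b,y-1]$. The remaining increment is conditionally centered with variance at most one. By Cantelli's inequality, it is at most $1$ with probability at least $1/2$, and at most $-3$ with probability at most $1/10$. This proves the claim.

Splitting the integral at $y=-\Delta$, we get
$$L(k-2\Delta)\le\big(e^{-\Delta^2/2}+\tfrac15\big)L(k)\le\tfrac12L(k).$$
Since $\Sigma\ge0$ and $L$ is increasing, taking the infimum over $q$ proves the lemma. ∎

Let $\rho=e^{-\varepsilon_0/4}$ and $C_1=11/(1-\rho)$. For $k\le-C_1b$ we have $(k+b)/\rho\le k-10b$. Also $F>-\infty$, because for $a\in\mathbb R^1$ close to $1$ the margin $(k-S_a)/r_a\le(k+b)/r_a$ is arbitrarily negative.

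Take any finite vector $a$ with $\mathcal P(a)>F-\varepsilon_0/4$, and add a coordinate: $a'=(\rho a,\sqrt{1-\rho^2})$. Then $r_{a'}=\rho r_a$ and
$$\frac{k-S_{a'}}{r_{a'}}\le\frac{k-10b-S_a}{r_a}.$$
By Lemma 3.4,
$$F\ge\mathcal P(a')\ge\mathcal P(a)-\frac{\varepsilon_0}4-\frac12g(a,k).$$
Hence $g(a,k)>-\varepsilon_0$.

By continuity, (b) holds for $(k-S_a)/r_a+2\delta$ when $\delta$ is small. Proposition 2.2 and (15), with $\delta\to0$, give $f_N\ge\mathcal P(a)-o(1)$ w.h.p. Now let $\mathcal P(a)\to F$. Proposition 2.1 with $\mathcal C=\mathcal A$ gives the matching upper bound. ∎

### 3.7. Proof of Theorem 1.3

*One coordinate is optimal.* We use a comparison in the spirit of Eaton [9]. First we show that, for all sufficiently negative $t_0$,
$$A''(t_0+y)>A''(t_0-y)\qquad(y>0).\tag{16}$$
As $t\to-\infty$, we have $A''(t)\sim t^2\phi(t)$ and $A'''(t)\sim|t|^3\phi(t)$. So $A''$ is strictly increasing on some half line $(-\infty,-T]$. This proves (16) when $t_0+y\le-T$.

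Next, $A''(t)$ is the third cumulant of $u$ conditioned on $u\ge t$, so $A''(t)\sim2t^{-3}$ as $t\to+\infty$. Since $A''>0$, we get $A''(t)\ge c(1+|t|)^{-3}$ on $[-T,\infty)$. If $t_0+y>-T$, put $x=|t_0|+y$. For large $|t_0|$,
$$A''(t_0+y)\ge c(1+x)^{-3}>A''(-x),$$
which completes the proof of (16).

Fix $a$ and $q$, and put $\sigma=r_a\sqrt{1-q}$ and $t_0=k/\sigma\le k$. Consider the even function
$$e(y)=\tfrac12\mathbf E\big[\psi(t_0+y+\sqrt\tau u)+\psi(t_0-y+\sqrt\tau u)\big].$$
By (16), $e'''$ is a Gaussian smoothing of an odd function that is positive on $(0,\infty)$. So $e'''>0$ on $(0,\infty)$. Thus $e'(y)/y$ increases strictly, and $e(\sqrt s)$ is strictly convex in $s$. By symmetry of $S_a$ and Jensen's inequality,
$$\mathbf E\psi(t)=\mathbf E\,e(S_a/\sigma)\ge e(|a|/\sigma).$$
The inequality is strict if $a$ has two nonzero coordinates, since $\operatorname{Var}S_a^2=4\sum_{i<j}a_i^2a_j^2$.

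Let $\mathcal P_1(m)$ be the expression in braces in (3). We have shown that $\mathcal P(a)\le\mathcal P_1(|a|)$. Using a minimizer $q$ for the right side, the inequality is strict when that side is finite and $a$ has two nonzero coordinates. The function $\mathcal P_1$ is upper semicontinuous and tends to $-\infty$ at $1$, so it attains its maximum.

Theorem 1.2 now gives (i). For (ii), apply Proposition 2.1 with $y=F$ to the closed set
$$\mathcal C=\{a:\ \operatorname{dist}(|a_1|,\mathcal M)\ge\epsilon\ \text{ or }\ |a_2|\ge\epsilon\}.$$

*Estimates for large $|k|$.* Write $\kappa=|k|$, $\alpha=c/(\kappa\phi(\kappa))$ and $m=y/\kappa$. For now let $0<c\le6$ and $|y|\le4$. All estimates below are uniform in these ranges. The margin in (3) is
$$K=-\kappa-\frac{y\xi_1+y^2/2}{\kappa}+O(\kappa^{-3}).$$

Consider any margin with $|K+\kappa|\le13/\kappa$. Both $\mathbf P(K+u>0)$ and $\mathbf E(K+u)_+^2$ are $O(H(\kappa))$, so $G(K)$ is finite for large $\kappa$. Moreover, $\psi+A^2\le C(H(-t)+t_+^2)$ and $\mathbf EH(-t)=\mathbf P(K+u>0)$. At a minimizer, (5) therefore gives
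$$\tau+\alpha\mathbf E\psi(t)\le C\alpha H(\kappa)(1+\tau).\tag{17}$$
Hence $\tau=O(\kappa^{-2})$. Since $(\log A)'=A-t$ decreases, $A(-\kappa+s)\le A(-\kappa)e^{(\kappa+1)|s|}$. Inserting this into (5) improves the bound to $\tau=O(\phi(\kappa))$.

As $\kappa\to\infty$, the functions $s\mapsto\kappa\,\psi(-\kappa+s/\kappa)/\phi(\kappa)$ tend to $e^s$ locally uniformly, together with their first two derivatives. They and these derivatives are bounded by $Ce^{3|s|}$. So, uniformly over $q$ with $\tau=O(\phi(\kappa))$, we have the following limits in $C^2[-4,4]$ as functions of $y$:
$$\frac{\kappa\,\mathbf E\psi(t)}{\phi(\kappa)}\to h(y),\qquad\kappa^2\Big[\tfrac12\log(1-m^2)+\mathcal G(K,q)\Big]\to-\frac{y^2}2-c\,h(y).\tag{18}$$
In the same way, (2) gives $z\to1-c$ for the margin $k$. Hence $\alpha_0\sim1/(\kappa\phi(\kappa))$.

*Locating the transition.* We compare $\mathcal P_1(y/\kappa)$ with $\mathcal P_1(0)=G(k)$ in three ranges of $y$.

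For $y\ge4$, we have $\kappa^2\mathcal P_1(y/\kappa)\le-8<\kappa^2\mathcal P_1(0)$.

For small $y$, fix a minimizer $q$ for $m=0$. The bracket in (18) is even in $y$, and $h''(0)=0$. So it is strictly concave on some interval $[-y_0,y_0]$, where $y_0\in(0,1)$ does not depend on $c\le6$ or on large $\kappa$. Hence $\mathcal P_1(y/\kappa)<\mathcal P_1(0)$ for $0<y\le y_0$.

On $[y_0,4]$ we have $h\le h(y_0)<1$. The function $\mathcal P_1$ is concave in $\alpha$, and its derivative is almost everywhere $-\mathbf E\psi(t)$ at a minimizer. By the first limit in (18), the continuous function
$$\Delta(\alpha)=\max_{y_0\le y\le4}\{\mathcal P_1(y/\kappa)-\mathcal P_1(0)\}$$
is strictly increasing for $c\le6$. By the second limit,
$$\kappa^2\Delta(\alpha)\to\max_{y_0\le y\le4}\{c(1-h(y))-y^2/2\}.$$
The ratio defining $c_*$ is at least $6$ outside $[y_0,4]$, and it is less than $5$ at $y=2$. So this limit changes sign at $c=c_*$. For large $\kappa$, the function $\Delta$ therefore has a unique zero $\alpha_1$ in the range $c\le6$, and $\kappa\phi(\kappa)\alpha_1\to c_*$.

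This proves (iv). It also proves (iii) for $c\le6$, with $\min\mathcal M\ge y_0/\kappa$ when $\alpha>\alpha_1$.

It remains to show that $F>G(k)$ for $c\ge6$. Take $m=3/\kappa$ and $k'=(k+m)/\sqrt{1-m^2}<k$. The margin in (3) is at most $k'$, so
$$F-G(k)\ge\tfrac12\log(1-m^2)+G(k')-G(k).$$
At $c=6$, the estimates above show that $\kappa^2$ times the right side tends to $-\frac92+6(1-e^{-3/2})>0$. By (7), the right side stays positive for all larger $\alpha<\alpha_c(k)$. For $\alpha\ge\alpha_c(k)$, we have $F>-\infty=G(k)$. ∎

*Remark on Gaussian patterns.* For $K=k$, the derivation of (17) does not use $c\le6$. It shows that $G(k)>-\varepsilon_0$ whenever $\alpha H(|k|)$ is below a small absolute constant. By Propositions 2.1 and 2.2, Gardner's formula then holds for Gaussian patterns. This range extends to densities of order $k^2\alpha_1(k)$, as stated in the introduction.
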